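# THE DUAL RIEMANNIAN AUGMENTED LAGRANGIAN METHOD CAN BE ALMOST AS SLOW AS 1/k ON EXACT BQP RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solver `ManiDSDP` of Wang, Hu and Xia typically solves second-order SDP relaxations of random binary quadratic programs (BQPs) in a few tens of iterations. This paper shows how little of that speed can be guaranteed. For every $\ell\ge2$ and every positive lower bound on the initial penalty, we construct a BQP in $4\ell$ variables whose relaxation is exact and has a unique solution, of rank one. From the zero multiplier, the method has KKT residue at least $c\,T_k^{-1-1/(2^{\ell+1}-2)}$ at every iteration $k$, where $T_k$ is the sum of the penalties used. This holds for all later penalties and all factorization sizes, provided that the eigenvalue tolerance of the subproblems is at most a small multiple of $T_k^{-2}$. The exponent is attained when the subproblems are solved exactly and the penalties stay between two positive constants. Thus the exponent in the classical $O(1/k)$ bound cannot be improved uniformly in the number of variables, even on this class.

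**Key words.** semidefinite programming, binary quadratic program, moment-SOS relaxation, augmented Lagrangian method, lower bound, singularity degree

**AMS subject classifications.** Primary, 90C22; Secondary, 90C23, 90C25

## 1. Introduction.

This paper concerns the speed of an algorithm for semidefinite programs (SDPs) of the form

$$\text{(DSDP)}\qquad \inf_{y\in\mathbb R^m}\ b^\intercal y\quad\text{s.t.}\quad S=\mathcal A^*(y)-C\succeq0,\quad \operatorname{diag}(S)=1,$$

where $\mathcal{AA}^*$ is invertible. Building on [2, 17], Wang, Hu and Xia [18] proposed the low-rank solver `ManiDSDP` for (DSDP). It was first presented as an alternating direction method of multipliers (ADMM), and the revised version [19] presents it as an augmented Lagrangian method (ALM). Theorem 5.1 of [18] states that its limit points are KKT points if the subproblems are solved accurately enough. No rate is given.

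The experiments suggest a much stronger theorem. On second-order relaxations of random binary quadratic programs (BQPs), the KKT residue abruptly falls far below $10^{-8}$ after a few tens of iterations. This is called *residue diving* in [18], where both the speed and the diving are left to be explained. We ask what can be guaranteed when the relaxation is exact and has a unique solution of rank one.

The known explanations assume strict complementarity. Under that assumption the ALM converges linearly [4, 13]. It locks onto a rank-one solution once the multiplier is close to a strictly complementary one [19, Theorem 6.1]. Classical ADMM converges linearly if its limit is strictly complementary [10]. For Boolean relaxations with a unique rank-one solution, Kang [9] showed that the existence of one strictly complementary certificate suffices for ADMM, and that this condition is generic among pseudo-Boolean objectives with such a solution.

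On the negative side, Sturm [16] constructed SDPs whose error bounds have exponentially small Hölder exponents; see [5] for their effect on alternating projections. Related chains occur in binary programs with additional constraints [7, 8, 14]. Slow regions of ADMM are studied in [11], and [3] gives a lower bound for ADMM on convex problems that depend on the iteration horizon. These results do not settle our question, for two reasons. A BQP relaxation has fixed, strictly feasible constraints, so any degeneracy must come from a quadratic objective alone. Moreover, a poor error bound does not imply that the trajectory from a prescribed starting point is slow.

We prove the following, with $d=2^{\ell+1}$ and $\ell\ge2$.

• We construct BQPs in $4\ell$ variables whose second-order relaxations are exact with a unique rank-one solution, and whose sets of optimal certificates have Hölder error bound exponent exactly $1/d$.

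• For a suitable instance, scaled according to a lower bound on the initial penalty, every sufficiently accurate run from the zero multiplier has residue
$$\Omega\big((\sigma_0+\dots+\sigma_{k-1})^{-1-1/(d-2)}\big)$$
at every iteration $k$ (Theorem 5.1). The later penalties $\sigma_k$ may be adaptive and unbounded.

• For exact runs with penalties between two positive constants, the residue on this instance is $\Theta(k^{-1-1/(d-2)})$. The exponent in Güler's general $O(1/k)$ bound [6] is therefore the best one valid for all BQP relaxations with a unique rank-one solution.

To our knowledge, these are the first sublinear lower bounds for the ALM on this class. The instances have no strictly complementary certificate, and we do not estimate how the constants depend on $\ell$.

Section 2 describes the algorithm and the upper bounds. Section 3 constructs the instances, and Section 4 analyzes their near-optimal certificates. Section 5 proves the lower bound. Section 6 lists open questions.

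## 2. Notation and preliminaries.

Matrix norms are Frobenius norms. We write $\operatorname{Diag}(X)$ for the diagonal part of $X$, $\operatorname{off}(X):=X-\operatorname{Diag}(X)$, and
$$\mathcal M:=\{S\in\mathbb S_n\mid S\succeq0,\ \operatorname{diag}(S)=1\}.$$

Let $P_i$ be the space of functions of degree at most $i$ on $\{\pm1\}^q$. Let $v(\mathbf x)$ be the vector of the $n=1+q(q+1)/2$ square-free monomials of degree at most two. We identify $P_2$ with $\mathbb R^n$ through this basis. Put
$$[X]:=v(\mathbf x)^\intercal Xv(\mathbf x)\in P_4,\qquad p\odot p':=\tfrac12(pp'^\intercal+p'p^\intercal),$$
so that $[p\odot p']=pp'$. For subspaces $U,V\subseteq P_2$, let $U\odot V$ be the span of the corresponding matrices $p\odot p'$.

The second-order relaxation of minimizing $f\in P_2$ is (DSDP) with $C=0$, where $\mathcal A(X)$ and $b$ are the coefficient vectors of $[X]$ and $f$ [18, Section 6.1]. Let $D:=\mathcal A^*(\mathcal{AA}^*)^{-1}b$. Then $[D]=f$ and $D\perp\ker\mathcal A$.

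DEFINITION 2.1. *A* run *with penalties $\sigma_k>0$ and tolerances $\tau_k\ge0$ is a sequence $S^{k+1}\in\mathcal M$, $k\ge0$, such that the quantities given by $W^0=0$ and*

$$\begin{aligned}y^{k+1}&=(\mathcal{AA}^*)^{-1}\mathcal A(S^{k+1}),& R^{k+1}&=\mathcal A^*(y^{k+1})-S^{k+1},\\ W^{k+1}&=W^k-\sigma_kR^{k+1},& X^{k+1}&=D+W^{k+1}-\operatorname{Diag}\big((D+W^{k+1})S^{k+1}\big)\end{aligned}\tag{2.1}$$

*satisfy $\lambda_{\min}(X^{k+1})\ge-\tau_k$. The run is* exact *if all $\tau_k=0$. We put $T_k:=\sigma_0+\dots+\sigma_{k-1}$.*

These are the updates of `ManiDSDP`, with $W^k$ written for its multiplier $\widetilde X^k$ and initialized as in [19]. The eigenvalue test is part of the criterion (5.2) assumed in [18, Theorem 5.1]. Nothing is assumed about the factorization size or the inner solver. Exact minimization of the ALM subproblems gives an exact run [19, Lemma 3.1]. The quantity $\|R^k\|$ is the KKT residue $\eta_p$ of [18].

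Adding a constant to $f$ does not change the runs, so we normalize the optimal value of the relaxation to zero. Since $S=I$ is strictly feasible, the set of optimal certificates
$$\mathcal G:=\{X\succeq0\mid[X]=f\}$$
is nonempty. It is compact, because $\operatorname{Tr}(X)$ is the constant coefficient of $[X]$.

The multipliers lie in $\mathcal W:=\{W\in\ker\mathcal A\mid\operatorname{diag}(W)=0\}$. On this space define

$$h(W):=\max_{S\in\mathcal M}\,-\langle D+W,S\rangle=\min\{\varepsilon\mid X\succeq0,\ \operatorname{off}(X-D)=W,\ [X]=f+\varepsilon\}.\tag{2.2}$$

The equality is SDP duality. The function $h$ is convex and nonnegative, with zero set $\mathcal Z:=\operatorname{off}(\mathcal G-D)$. Write $\delta(W):=\operatorname{dist}(W,\mathcal Z)$ and $\delta_k:=\delta(W^k)$.

The next lemma is the usual proximal interpretation of the ALM [15].

LEMMA 2.2. *In a run, $R^{k+1}$ is an $e_k$-subgradient of $h$ at $W^{k+1}$, where $e_k=n\tau_k$. Consequently, for all $W'\in\mathcal W$,*

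$$\|W^{k+1}-W'\|^2+\|W^{k+1}-W^k\|^2+2\sigma_kh(W^{k+1})\le\|W^k-W'\|^2+2\sigma_k\big(h(W')+e_k\big).\tag{2.3}$$

*Proof.* By (2.1), $\langle X^{k+1},S^{k+1}\rangle=0$. Hence $\langle D+W^{k+1},S-S^{k+1}\rangle=\langle X^{k+1},S\rangle\ge-e_k$ for $S\in\mathcal M$. It follows that
$$h(W')\ge-\langle D+W',S^{k+1}\rangle\ge h(W^{k+1})-e_k+\langle R^{k+1},W'-W^{k+1}\rangle.$$
Expanding $\|W^{k+1}-W'+\sigma_kR^{k+1}\|^2$ gives (2.3). ∎

For the upper bounds we use two published results. By Güler's bound for the proximal point method [6, Theorem 2.1], exact runs satisfy

$$\|R^k\|\le\delta_i/(T_k-T_i),\qquad 0\le i<k.\tag{2.4}$$

By Sturm's error bound [16], if an affine space $\mathcal L$ meets the positive semidefinite cone $\mathbb S_n^+$, then $\operatorname{dist}(X,\mathcal L\cap\mathbb S_n^+)=O(\operatorname{dist}(X,\mathcal L)^{2^{-s}})$ on bounded subsets of $\mathbb S_n^+$. Here $s\le n$ is the singularity degree.

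PROPOSITION 2.3. *Consider an exact run with $\inf_k\sigma_k>0$. If $\delta_k^d=O(h(W^k))$ for some $d>2$, then $\delta_k=O(k^{-1/(d-2)})$ and $\|R^k\|=O(k^{-1-1/(d-2)})$. The hypothesis always holds with $d=2^n$.*

*Proof.* By (2.3), $\delta_{k+1}^2+c\,\delta_{k+1}^d\le\delta_k^2$ for some $c>0$. So $\delta_k$ spends $O(1+r^{2-d})$ iterations in $(r/2,r]$. Summing over dyadic $r$ bounds $\delta_k$, and (2.4) with $i=\lfloor k/2\rfloor$ bounds $\|R^k\|$. The last assertion is Sturm's bound for the minimizers in (2.2). ∎

## 3. A chain of binary quadratic programs.

We use the $0/1$ variables $\xi=(1-x)/2$, and call the point $\xi=0$ the origin. Inner products still refer to the basis $v(\mathbf x)$.

**3.1. One block.** A block has four variables $\xi_1,\xi_2,\xi_3,t\in\{0,1\}$. Put
$$z:=\xi_1+\xi_2+\xi_3,\qquad s:=\tfrac12z(3-z),\qquad u:=9s-10t,\qquad w:=(1-t)z.$$
Using $s^2=s$ and $t^2=t$, one checks that

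$$G:=u^2+90w^2=81s+100t+90z^2-270zt.\tag{3.1}$$

Thus $G$ is quadratic. We also have

$$10t+20ut+u^2-9u=0,\tag{3.2}$$

$$G+800t=90(z+t)+81s+180\sum_{i<j}\xi_i\xi_j+270\sum_it(1-\xi_i).\tag{3.3}$$

Define $\nu(p):=\sum_{a\ne0}\nu_a\,(p(a)-p(0))$, where $a$ ranges over $\{0,1\}^4$ and the weights are as follows. Signed point weights of this kind are a familiar tool for sums of squares; see [1, 12].

| $(t,z)$ | $(0,1)$ | $(0,2)$ | $(0,3)$ | $(1,0),(1,3)$ | $(1,1),(1,2)$ |
|---|---|---|---|---|---|
| $\nu_a$ | $1$ | $-1/2$ | $1/3$ | $-27/40$ | $9/4$ |
| $u$ | $9$ | $9$ | $0$ | $-10$ | $-1$ |
| $w$ | $1$ | $2$ | $3$ | $0$ | $0$ |

LEMMA 3.1. *Let $p$ have degree at most two. Then $\nu(up)=\frac{27}2p(0)$ and $\nu(wp)=p(0)$. If $p(0)=0$, then $\nu(p^2)\ge0$, with equality if and only if $p\in\operatorname{span}\{u,w\}$.*

*Proof.* Let $\chi=(-1)^{z+t}$. Away from the origin,
$$\nu_au=\tfrac94\chi\cdot(2z+3t-6),\qquad \nu_aw=\chi\cdot(t-1).$$
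The sum of $\chi p'$ over the cube vanishes whenever $\deg p'\le3$. This gives the first assertion.

Now let $p(0)=0$. Split $p$ into its average over permutations of $\xi_1,\xi_2,\xi_3$ and a remainder $p'$. The two parts are orthogonal for $\nu$.

The average lies in $\operatorname{span}\{z,s,t,tz\}$. Modulo $u$ and $w$ it equals $t(\alpha+\beta(2z-3))$ for some $\alpha,\beta$. The value of $\nu$ on its square is $\frac{243}{20}\alpha^2+\frac{27}{20}\beta^2$.

The remainder vanishes where $z\in\{0,3\}$. For $t\in\{0,1\}$, let $A_t\in\mathbb R^3$ list its values at the points with $z=1$, and let $B_t$ list its values at the complementary points with $z=2$. The function $p'|_{t=1}-p'|_{t=0}$ is affine and vanishes at $(0,0,0)$ and $(1,1,1)$. Hence $B_0=A_1+B_1-A_0$. Put $N=\|A_0\|^2+\frac94\|A_1\|^2+\frac94\|B_1\|^2$. The Cauchy–Schwarz inequality gives $\|B_0\|^2\le\frac{17}9N$, so
$$\nu(p'^2)=N-\tfrac12\|B_0\|^2\ge N/18.$$
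This is positive unless $p'=0$. ∎

Since $\nu(t)=243/20$, we may define $\mu(p):=\nu(tp)/\nu(t)$. Then $\mu(1)=1$, and $\mu$ kills all multiples of $1-t$. For affine $p$, Lemma 3.1 gives

$$\mu(up)=\mu(wp)=0,\qquad \mu(p^2)\ge0,\qquad \mu(p^2)=0\iff p\in\mathbb R(1-t).\tag{3.4}$$

The equivalence uses the fact that no nonzero combination of $u$ and $w$ vanishes on $\{t=0\}$.

**3.2. The chain.** Fix $\ell\ge2$ and take $q=4\ell$ variables, divided into blocks $\mathcal B_1,\dots,\mathcal B_\ell$. A subscript $j$ on $t,z,s,u,w,G$ refers to block $j$. For a variable $\xi$ in a block after $\mathcal B_i$, put $e_{i,\xi}:=(1-t_i)\xi$. This function equals its own square. For a weight $\Lambda\ge1$, our objective is

$$f:=\Lambda G_1+\sum_{j=2}^\ell G_j+\sum_{1\le i<j\le\ell}\ \sum_{\xi\in\mathcal B_j}e_{i,\xi}.\tag{3.5}$$

Set $\Lambda_1:=\Lambda$ and $\Lambda_j:=1$ for $j\ge2$. Define
$$U_j:=\operatorname{span}\{u_j,w_j\},\quad J:=\operatorname{span}\{e_{i,\xi}\},\quad U':=U_2\oplus\dots\oplus U_\ell\oplus J,\quad U:=U_1\oplus U'.$$
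The sums are direct because the quadratic parts of the generators have disjoint supports. Put
$$\Gamma_j:=u_j\odot u_j+90\,w_j\odot w_j,\qquad\Gamma':=\sum_{j\ge2}\Gamma_j+\sum_{i,\xi} e_{i,\xi}\odot e_{i,\xi},\qquad X^\circ:=\Lambda\Gamma_1+\Gamma'.$$
Then $[X^\circ]=f$, and the ranges of $\Gamma'$ and $X^\circ$ are $U'$ and $U$.

On the right of (3.3), every summand is a positive multiple of the square of an element of $P_2$. Also, each variable $\xi$ is the average of $(\xi\xi')^2+(\xi(1-\xi'))^2$ over all $q$ variables $\xi'$. Hence there are matrices $\Theta_j\succeq0$ with

$$[\Theta_j]=G_j+800t_j,\qquad\operatorname{range}\Theta_j\supseteq\{\xi p\mid\xi\in\mathcal B_j,\ p\in P_1\}.\tag{3.6}$$

PROPOSITION 3.2. *The relaxation of* (3.5) *is exact, with value zero. Its only optimal matrix is the all-ones matrix $S^\star$.*

*Proof.* The function $f$ is a sum of squares from $P_2$ and vanishes at the origin, which proves exactness. An optimal $S$ satisfies $\langle X^\circ,S\rangle=0$, so $U\subseteq\ker S$. Its moment functional therefore vanishes on $G_j$ and, by (3.2), on $t_j$. Thus $\langle\Theta_j,S\rangle=0$ for all $j$. By (3.6), $\ker S$ contains every element of $P_2$ that vanishes at the origin. ∎

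We next determine the shape of the certificates. For $1\le j\le\ell+1$, let
$$V_j:=U+\operatorname{span}\{\xi p\mid\xi\in\mathcal B_j\cup\dots\cup\mathcal B_\ell,\ p\in P_1\}.$$
Then $V_1=\{p\in P_2\mid p(0)=0\}$ and $V_{\ell+1}=U$. For $j\le\ell$, let $L_j$ be the product functional that applies $\mu$ to each block before $\mathcal B_j$, applies $\nu$ to $\mathcal B_j$, and sets the later blocks to zero.

LEMMA 3.3. *For $1\le j\le\ell$, the following hold.*

(i) *$L_j(pp')=0$ for $p\in V_{j+1}$ and $p'\in V_j$. Also $L_j(1)=L_j(f)=0$.*

(ii) *If $j\ge2$, then $L_j(pp')=0$ for $p\in U_1$ and $p'\in P_2$.*

(iii) *$L_j(p^2)>0$ for $p\in V_j\setminus V_{j+1}$.*

*Proof.* Since $\nu(1)=0$, the functional $L_j$ kills every function independent of $\mathcal B_j$. It also kills the multiples of variables in later blocks, and the multiples of $1-t_i$ for $i<j$. In particular it kills all multiples of elements of $J$. For (i), it remains to consider $p\in U_i$ with $i\le j$.

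Let $i<j$ and $p'\in P_2$. The monomials of $p'$ without a variable from $\mathcal B_j$ contribute zero to $L_j(pp')$. The others are affine in $\mathcal B_i$, and contribute zero by (3.4). This also proves (ii).

Let $i=j$ and $p'\in V_j$. By Lemma 3.1, $L_j(pp')$ is a multiple of $\mu^{\otimes(j-1)}(p'')$, where $p''$ is $p'$ with $\mathcal B_j,\dots,\mathcal B_\ell$ set to zero. The function $p''$ is a combination of $u_a,w_a,e_{a,\xi}$ with $a<j$, so this value is zero. Finally, $L_j(f)=0$ because $f$ is a sum of squares from $U$.

For (iii), we may work modulo $V_{j+1}$ and write $p=p_0+\sum_{\xi\in\mathcal B_j}\xi p_\xi$. Here $p_0$ depends only on $\mathcal B_j$ and vanishes at the origin. Each $p_\xi$ is affine in the earlier blocks, with mean zero under $\bar\mu:=\mu^{\otimes(j-1)}$. Then
$$L_j(p^2)=\nu(p_0^2)+\sum_{\xi,\xi'\in\mathcal B_j}\nu(\xi\xi')\,\bar\mu(p_\xi p_{\xi'}).$$
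The matrix $(\nu(\xi\xi'))$ is positive definite by Lemma 3.1, since $U_j$ contains no nonzero linear form. On affine functions of mean zero, the form $\bar\mu(p'^2)$ splits as a sum over blocks. By (3.4) it is positive semidefinite, with kernel $\operatorname{span}\{1-t_i\mid i<j\}$. So $L_j(p^2)\ge0$, and equality forces $p_0\in U_j$ and $\xi p_\xi\in J$ for all $\xi$. ∎

LEMMA 3.4. *Every $X\in\mathcal G$ has the form $\Lambda\Gamma_1+X'$, where $X'\in U'\odot U'$ is positive semidefinite and bounded independently of $\Lambda$. In the basis $\{u_j,w_j\}_{j\ge2}\cup\{e_{i,\xi}\}$, the principal block of $X'$ indexed by the $u_j,w_j$ is diagonal with entries $1,90,\dots,1,90$.*

*Proof.* Factor $X$ to write $f$ as a sum of squares. The squared functions lie in $V_1$, and applying $L_1,\dots,L_\ell$ in turn shows that they lie in $U$. Thus
$$f=\Big\|\sum_j(\alpha_ju_j+\beta_jw_j)+e\Big\|^2,$$
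where $\alpha_j,\beta_j$ are constant vectors and $e$ is a vector with entries in $J$.

Fix $i<j$ and consider square-free monomials with two variables from $\mathcal B_i$ and two from $\mathcal B_j$. They do not occur in a product from $U_a\cdot J$, which has degree at most one in every block other than $\mathcal B_a$. They do not occur in $J\cdot J$, since both factors would have to contain $t_i$. So they arise only from $U_i\cdot U_j$. Their coefficients in $f$ vanish, and the quadratic parts of $u$ and $w$ have disjoint supports. Hence $\alpha_i,\beta_i\perp\alpha_j,\beta_j$.

Now set $t_1=\dots=t_{j-1}=1$ and set the blocks after $\mathcal B_j$ to zero. Then all of $J$ vanishes. Subtracting the resulting identity at $\mathcal B_j=0$ gives $\|\alpha_ju_j+\beta_jw_j\|^2=\Lambda_jG_j$. The values $(u,w)=(-1,0),(0,3),(9,1)$ yield
$$\|\alpha_j\|^2=\Lambda_j,\qquad\|\beta_j\|^2=90\Lambda_j,\qquad\alpha_j\perp\beta_j.$$

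Comparing with (3.5), we see that $u_1\langle\alpha_1,e\rangle+w_1\langle\beta_1,e\rangle$ does not depend on the three variables summed in $z_1$. Neither does $e$. Since $1,s_1,z_1$ are linearly independent, $\langle\alpha_1,e\rangle=0$ and $(1-t_1)\langle\beta_1,e\rangle=0$. The $e_{i,\xi}$ remain linearly independent on $\{t_1=0\}$, so $\langle\beta_1,e\rangle=0$.

This proves the stated form. The trace of $X'$ is the constant coefficient of $f-\Lambda G_1$, which does not depend on $\Lambda$. ∎

## 4. Exploiting the structure of near-optimal certificates.

From now on $d:=2^{\ell+1}$. The notation $a\lesssim b$ means $a\le cb$ for a constant $c$ that depends only on $\ell$, **and not on $\Lambda$**. The meaning of "sufficiently small" may depend on $\Lambda$.

Let
$$\mathcal T:=(U'\odot U')\oplus(U_1\odot V_\ell),\qquad\mathcal N:=\mathcal T\cap\ker\mathcal A,$$
and let $\Delta'$ denote the component of $\Delta\in\mathcal T$ in $U'\odot U'$. Matrices in $\mathcal T$ annihilate the all-ones vector, so $\|\Delta\|\lesssim\|\operatorname{off}(\Delta)\|$ on $\mathcal T$. Define the *valley*

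$$\mathcal V:=\{\operatorname{off}(X^\circ+\Delta-D)\mid\Delta\in\mathcal N,\ \Gamma'+\Delta'\succeq0\}\subseteq\mathcal W.\tag{4.1}$$

It is closed and convex, and it contains $\mathcal Z$ by Lemma 3.4. We show that near-optimal multipliers are close to $\mathcal V$, that $h$ is very flat along $\mathcal V$ after a second-order correction, and that $\mathcal V$ leads from $\mathcal Z$ towards the starting point.

LEMMA 4.1. *If $\delta(W)$ is sufficiently small, then*
$$\operatorname{dist}(W,\mathcal V)\lesssim(\Lambda h(W))^{1/d},\qquad\delta(W)\lesssim\Lambda^{1/2}(\Lambda h(W))^{1/d}.$$

*Proof.* Let $\varepsilon=h(W)$, let $X$ attain the minimum in (2.2), and put $\alpha=(\Lambda\varepsilon)^{1/d}$. By continuity and compactness, we may assume $\alpha\le\Lambda^{-1/2}$ and $\operatorname{dist}(X,\mathcal G)\le1$. Lemma 3.4 then gives $\|X-X^\circ\|\lesssim1$.

Choose complements $V_j=E_j\oplus V_{j+1}$, and let $E_0$ be the space of constants. Express $X$ in a fixed basis adapted to
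$$P_2=E_0\oplus\dots\oplus E_\ell\oplus U_1\oplus U',$$
with $1$ as the basis of $E_0$. The diagonal entries are $\lesssim\Lambda$ on $U_1$ and $\lesssim1$ elsewhere. Let $\eta_j$ be the trace of the block on $E_j$. Evaluation at the origin gives $\eta_0=\varepsilon$.

Expand the identity $L_j([X])=0$ in this basis. By Lemma 3.3, the entries indexed by $V_j\times V_j$ contribute $\gtrsim\eta_j$. Every other entry has an index in some $E_i$ with $i<j$, and we bound it by $|X_{ab}|^2\le X_{aa}X_{bb}$. For $j\ge2$, entries with an index in $U_1$ contribute nothing. Hence
$$\eta_1\lesssim(\Lambda\varepsilon)^{1/2},\qquad\eta_j\lesssim\sum_{i<j}\eta_i^{1/2}\quad(j\ge2).$$
By induction $\eta_j\lesssim(\Lambda\varepsilon)^{2^{-j}}$. In particular, $\eta_\ell\lesssim\alpha^2$ and $\eta_j\lesssim\alpha^4$ for $j<\ell$. Bounding the off-diagonal entries once more gives
$$\operatorname{dist}(X-X^\circ,\mathcal T)\lesssim\alpha,\qquad\operatorname{dist}(X-X^\circ,U\odot U)\lesssim\Lambda^{1/2}\alpha.$$

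Also $[X-X^\circ]=\varepsilon\le\alpha$. The distance to the intersection of two fixed subspaces is at most a constant times the sum of the two distances. So there is $\Delta\in\mathcal N$ with $\|X-X^\circ-\Delta\|\lesssim\alpha$ and $\|\Delta\|\lesssim1$. The block of $X$ on $U'$ is positive semidefinite, so $\Gamma'+\Delta'\succeq-\beta\Gamma'$ for some $0\le\beta\lesssim\alpha$. Then $\Delta/(1+\beta)$ is admissible in (4.1), which proves the first bound.

In the same way there is $\Delta\in(U\odot U)\cap\ker\mathcal A$ within $\lesssim\Lambda^{1/2}\alpha$ of $X-X^\circ$. It satisfies $X^\circ+\Delta\succeq-\beta X^\circ$ with $0\le\beta\lesssim\Lambda^{1/2}\alpha$. Then $X^\circ+\Delta/(1+\beta)\in\mathcal G$, which proves the second bound. ∎

The next proof squares an error once in every block, as in Sturm's example [16].

LEMMA 4.2. *If $V\in\mathcal V$ and $r:=\delta(V)$ is sufficiently small, then there is $W'\in\mathcal W$ with*
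$$\|W'-V\|\lesssim r^2,\qquad h(W')\lesssim\Lambda^{-1-d/2}r^d.$$

*Proof.* Write $V=\operatorname{off}(X_V-D)$ as in (4.1). Let $\Lambda\Gamma_1+X'\in\mathcal G$ correspond to the point of $\mathcal Z$ nearest to $V$. Its difference from $X_V$ lies in $\mathcal N$ and has norm $\lesssim r$. Therefore
$$X_V=\Lambda\Gamma_1+Y+F,\qquad F=u_1\odot p+w_1\odot p',$$
where $0\preceq Y\in U'\odot U'$, $p,p'\in V_\ell$, and $\|Y-X'\|+\|p\|+\|p'\|\lesssim r$.

The range of $\Theta_\ell+\Gamma_1+\Gamma'$ contains $V_\ell$. So for some $0\le\eta\lesssim r^2/\Lambda$,

$$F\succeq-\tfrac\Lambda4\Gamma_1-\tfrac1\Lambda(p\odot p+p'\odot p')\succeq-\tfrac\Lambda4\Gamma_1-\eta(\Theta_\ell+\Gamma_1+\Gamma').\tag{4.2}$$

By Lemma 3.4, the principal block of $Y$ on $\{u_j,w_j\}_{j\ge2}$ is at least $I/2$ for small $r$. Its Schur complement is positive semidefinite. Hence there are $\tilde u_j\in u_j+J$ of norm $\lesssim1$ with

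$$Y\succeq\tfrac12\sum_{j\ge2}\tilde u_j\odot\tilde u_j.\tag{4.3}$$

Put $\tilde u_1:=u_1$ and $t_0:=1$. We claim that $\tilde u_jt_{j-1}-u_j\in[J\odot J]$. This is trivial for $j=1$. For $a=j-1\ge1$ we have
$$e_{i,\xi}\,t_a=\begin{cases}e_{i,\xi}\,e_{i,t_a},&i<a,\\0,&i=a,\\e_{i,\xi}^2-e_{i,\xi}\,e_{a,\xi},&i>a.\end{cases}$$
Moreover, $u_j(1-t_a)$ is a combination of products $e_{a,\xi}e_{a,\xi'}$ with $\xi,\xi'\in\mathcal B_j$. This proves the claim.

By the claim and (3.2), there are $K_j\in J\odot J$ of norm $\lesssim1$ such that
$$Q_j:=10\,t_j\odot t_j+20\,u_j\odot t_j+u_j\odot u_j-9\,\tilde u_j\odot t_{j-1}+K_j$$
satisfies $[Q_j]=0$. Define
$$\eta_\ell:=160\eta,\qquad\eta_{j-1}:=81\eta_j^2/\Lambda_j\quad(j=\ell,\dots,1).$$
For small $r$, all $\eta_j\lesssim\eta$, and $\eta_0\lesssim\eta^{d/2}/\Lambda\lesssim\Lambda^{-1-d/2}r^d$. Completing squares gives

$$\eta_jQ_j\succeq5\eta_j\,t_j\odot t_j-\eta_{j-1}\,t_{j-1}\odot t_{j-1}-\tfrac{\Lambda_j}4\,\tilde u_j\odot\tilde u_j-c_1\eta(\Gamma_1+\Gamma'),\tag{4.4}$$

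where $c_1\lesssim1$. For $\beta\in[0,1]$, consider
$$X:=\Lambda\Gamma_1+\frac{Y+F+\beta\Gamma'}{1+\beta}+\eta(\Theta_\ell-\Gamma_\ell-800\,t_\ell\odot t_\ell)+\sum_{j=1}^\ell\eta_jQ_j+\eta_0\,t_0\odot t_0.$$
Since $[Y+F]=[\Gamma']$, we have $[X]=f+\eta_0$. Insert (4.2)–(4.4). The total coefficient of each $t_j\odot t_j$ is nonnegative, and we obtain
$$X\succeq\tfrac\Lambda2\Gamma_1+\tfrac\beta2\Gamma'-c_2\eta(\Gamma_1+\Gamma'),\qquad c_2\lesssim1.$$
Take $\beta=2c_2\eta$, which is at most one for small $r$. Then $X\succeq0$ and $\|X-X_V\|\lesssim r^2$. By (2.2), $W'=\operatorname{off}(X-D)$ has the required properties. ∎

LEMMA 4.3. *There is $\gamma\in(0,\frac12]$, depending only on $\ell$, such that the following holds for all large $\Lambda$. The projection $\bar W$ of $0$ onto $\mathcal Z$ is nonzero, and some unit vector $\Delta\in\mathcal W$ satisfies*
$$\langle-\bar W,\Delta\rangle\ge\gamma\|\bar W\|,\qquad\bar W+r\Delta\in\mathcal V\quad\text{for all }r\ge0.$$

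*Proof.* Since $2u(1-t)=9w(3-z)$, the matrix
$$\Delta_0:=2\,u_1\odot\big((1-t_1)t_\ell\big)-9\,w_1\odot\big((3-z_1)t_\ell\big)$$
lies in $\mathcal N$, and $\Delta_0'=0$. Hence $\bar W+r\operatorname{off}(\Delta_0)\in\mathcal V$ for all $r$.

We compute $\langle\Gamma_1,\operatorname{off}(\Delta_0)\rangle$. Only monomials of the first block matter, so $t_\ell$ may be replaced by its constant coefficient $\frac12$. In the $\pm1$ variables of that block,
$$u=\tfrac74+5x_4-\tfrac94(x_1x_2+x_1x_3+x_2x_3),\qquad w=\tfrac14(1+x_4)(3-x_1-x_2-x_3),$$
$$1-t=\tfrac12(1+x_4),\qquad3-z=\tfrac12(3+x_1+x_2+x_3).$$
For coefficient vectors $g,p,p'$,
$$\langle g\odot g,\operatorname{off}(p\odot p')\rangle=\langle g,p\rangle\langle g,p'\rangle-\sum_ag_a^2p_ap'_a.$$
The four values we need, multiplied by $128$, are as follows.

| | $(p,p')=(u,1-t)$ | $(p,p')=(w,3-z)$ |
|---|---|---|
| $g=u$ | $18684-8343=10341$ | $1701-441=1260$ |
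| $g=w$ | $486-243=243$ | $144-78=66$ |

Thus
$$\langle\Gamma_1,\operatorname{off}(\Delta_0)\rangle=\frac{2\cdot10341-9\cdot1260+90\,(2\cdot243-9\cdot66)}{256}=-\frac{189}{128}.$$

By Lemma 3.4, $\bar W=\operatorname{off}(\Lambda\Gamma_1+X'-D)$ with $\|X'\|\lesssim1$. Since $D\perp\operatorname{off}(\Delta_0)$, the number $\langle-\bar W,\operatorname{off}(\Delta_0)\rangle$ differs from $\frac{189}{128}\Lambda$ by $\lesssim1$. As $\|\bar W\|\lesssim\Lambda$, normalizing $\operatorname{off}(\Delta_0)$ gives $\Delta$. ∎

## 5. The lower bound.

We can now state the main result.

THEOREM 5.1. *Let $\ell\ge2$, $d=2^{\ell+1}$ and $\sigma_{\min}>0$. There are a BQP in $4\ell$ variables with rational coefficients and constants $c,\omega>0$ with the following properties.*

(i) *The second-order relaxation is exact. Its optimal matrix is unique and has rank one.*

(ii) *Every run with $\sigma_0\ge\sigma_{\min}$ and $\tau_k\le\omega T_{k+1}^{-2}$ satisfies, for all $k\ge1$,*

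$$\operatorname{dist}(W^k,\mathcal Z)\ge c\,T_k^{-\frac1{d-2}},\qquad\|R^k\|\ge c\,T_k^{-1-\frac1{d-2}}.\tag{5.1}$$

(iii) *Every exact run whose penalties lie in a bounded interval $[\sigma_{\min},\sigma_{\max}]$ satisfies*
$$\operatorname{dist}(W^k,\mathcal Z)=\Theta\big(k^{-\frac1{d-2}}\big),\qquad\|R^k\|=\Theta\big(k^{-1-\frac1{d-2}}\big).$$

We first prove a general lemma, which says that a proximal point sequence that enters a sufficiently narrow valley stays in it.

LEMMA 5.2. *For all $d\ge4$, $K\ge1$ and $\gamma\in(0,\frac12]$ there is $\kappa\in(0,\gamma/4]$ with the following property. Let $g$ be a finite nonnegative convex function on a Euclidean space, with nonempty compact zero set $\mathcal Z$, and let $\delta=\operatorname{dist}(\cdot,\mathcal Z)$. Let $\mathcal V\supseteq\mathcal Z$ be closed and convex, and let $W^0\notin\mathcal Z$ have projection $\bar W^0$ onto $\mathcal Z$. Suppose that for some $r_0>0$:*

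(A) *$\operatorname{dist}(W,\mathcal V)\le\kappa\,g(W)^{1/d}$ whenever $\delta(W)\le r_0$;*

(B) *for each $V\in\mathcal V$ with $\delta(V)\le r_0$, some $W'$ satisfies $\|W'-V\|\le\kappa\delta(V)$ and $g(W')\le K\delta(V)^d$;*

(C) *some unit vector $\Delta$ satisfies $\langle W^0-\bar W^0,\Delta\rangle\ge\gamma\delta(W^0)$ and $\bar W^0+r_0\Delta\in\mathcal V$.*

*Then there are $\bar\sigma,c,\omega>0$ such that the following holds. If a sequence satisfies* (2.3) *for $g$ and all $W'$, with $\sigma_0\ge\bar\sigma$ and $e_k\le\omega T_{k+1}^{-2}$, then $c\,T_k^{-1/(d-2)}\le\delta_k\le r_0$ for all $k\ge1$.*

*Proof.* Define
$$\theta=\frac1{400\cdot2^dK},\qquad K'=\frac{(16/\gamma)^d}\theta,\qquad L=2K'(4/\gamma)^d,$$
$$\kappa=\min\Big\{\frac\gamma4,\frac{L^{-1/d}}{200}\Big\},\qquad\omega=\frac1{500L^2}.$$
We will take $\bar\sigma\ge1$. Since $\sigma_iT_{i+1}^{-2}\le T_i^{-1}-T_{i+1}^{-1}$, we have $\sum_{i\ge k}\sigma_ie_i\le\omega/T_k$ for $k\ge1$.

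By (2.3) with $W'\in\mathcal Z$,
$$g(W^1)\le\frac{\delta_0^2}{2\sigma_0}+\frac{\omega}{\sigma_0^2},\qquad\delta_k^2\le\delta_1^2+\frac{2\omega}{\sigma_0}.$$
The sublevel sets of $g$ are compact and shrink to $\mathcal Z$. So for large $\bar\sigma$ we have $\delta_k\le r_0/2$ for all $k\ge1$.

Call an index $k\ge1$ *good* if
$$g(W^k)\le L\delta_k^d\qquad\text{and}\qquad T_k\delta_k^{d-2}\ge1/L.$$

*Step 1: a long step produces a good index.* Let $m\ge0$ satisfy $\delta_m>0$ and

$$\sigma_m\ge2^{-d}\theta\,\delta_m^{2-d}.\tag{5.2}$$

Define $r$ by $8K'\sigma_mr^{d-1}=\gamma\delta_m$. Then (5.2) gives $r\le\gamma\delta_m/8$, and hence $\sigma_mr^{d-2}\ge1/K'$. It follows that $r^d\ge(K'T_{m+1})^{-2}\ge e_m$.

Let $\bar W$ be the projection of $W^m$ onto $\mathcal Z$. Suppose that $r\le r_0$ and that some unit vector $\Delta$ satisfies

$$\langle W^m-\bar W,\Delta\rangle\ge\gamma\delta_m,\qquad\bar W+r\Delta\in\mathcal V.\tag{5.3}$$

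We show that $m+1$ is good. Apply (B) to $\bar W+r\Delta$. The resulting point $W'$ has $g(W')\le Kr^d$ and
$$\|W^m-W'\|^2\le\delta_m^2-2(\gamma-\kappa)r\delta_m+4r^2\le\delta_m^2-\gamma r\delta_m.$$
Also $\|W^{m+1}-W^m\|^2\ge\delta_m^2-2\delta_m\delta_{m+1}$, and
$$2\sigma_m(g(W')+e_m)\le4K'\sigma_mr^d=\gamma r\delta_m/2.$$
Substituting these three bounds into (2.3) yields
$$2\sigma_mg(W^{m+1})+\gamma r\delta_m/2\le2\delta_m\delta_{m+1}.$$
Therefore $\delta_{m+1}\ge\gamma r/4$, which gives $T_{m+1}\delta_{m+1}^{d-2}\ge1/L$. Moreover,
$$g(W^{m+1})\le\delta_m\delta_{m+1}/\sigma_m=8K'r^{d-1}\delta_{m+1}/\gamma\le L\delta_{m+1}^d.$$

For large $\bar\sigma$, condition (C) lets us apply this step with $m=0$. So the index $1$ is good.

*Step 2: the sequence stays near a good iterate.* Let $k$ be good, and put $\rho=\delta_k$ and $H=\theta\rho^{2-d}$. By (A), some $V\in\mathcal V$ satisfies $\|W^k-V\|\le\rho/100$. By (B), some $W'$ satisfies $\|W'-V\|\le\rho/100$ and $g(W')\le K(2\rho)^d$. Goodness gives $\rho^2\ge1/(LT_k)$, so $2\omega/T_k\le\rho^2/250$.

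For every $i\ge k$ with $T_i-T_k\le H$, summing (2.3) gives

$$\|W^i-W'\|^2+2\sum_{a=k}^{i-1}\sigma_ag(W^{a+1})\le\frac{\rho^2}{2500}+\frac{\rho^2}{200}+\frac{\rho^2}{250}\le\frac{\rho^2}{100}.\tag{5.4}$$

For these $i$ we have $\|W^i-W^k\|\le0.12\rho$ and $\|W^i-V\|\le0.11\rho$. In particular,

$$\delta_i\ge\rho/2,\qquad\|W^i-V\|\le\delta_i/2.\tag{5.5}$$

*Step 3: another good index follows.* Suppose that there is a last index $m\ge k$ with $T_m-T_k\le H$. We find a good index in $(k,m+1]$.

If $\sigma_m\ge H/2$, then (5.2) holds by (5.5). Let $\bar W$ be the projection of $W^m$ onto $\mathcal Z$. By (5.5), the vector $V-\bar W$ has length at least $\delta_m/2$ and makes an angle of at most $\pi/6$ with $W^m-\bar W$. Its direction satisfies (5.3), by convexity of $\mathcal V$. Step 1 shows that $m+1$ is good.

If $\sigma_m<H/2$, then $T_m-T_k>H/2$. The indices $i\in(k,m]$ with $T_i-T_k>H/4$ have total weight $\sum\sigma_{i-1}\ge H/4$. By (5.4), one of them satisfies
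$$g(W^i)\le\rho^d/\theta\le L\delta_i^d.$$
It also satisfies $T_i\delta_i^{d-2}\ge2^{-d}\theta\ge1/L$, so it is good.

By induction, every $i\ge1$ is covered by Step 2 for some good index $k\le i$. Hence $\delta_i\ge\delta_k/2\ge\frac12(LT_i)^{-1/(d-2)}$. ∎

*Proof of Theorem 5.1.* Take $f$ from (3.5) and put $g:=\Lambda^{1+d/2}h$. Lemmas 4.2 and 4.3 provide constants $K$ and $\gamma$ that do not depend on $\Lambda$. Let $\kappa$ be the corresponding constant of Lemma 5.2. Near $\mathcal Z$, Lemma 4.1 reads

$$\operatorname{dist}(W,\mathcal V)\lesssim\Lambda^{-1/2}g(W)^{1/d},\qquad\delta(W)^d\lesssim g(W).\tag{5.6}$$

We can therefore fix a large integer $\Lambda$, and then a small $r_0$, such that (A), (B), (C) and (5.6) all hold.

Our BQP has objective $\lambda f$ for a small rational $\lambda>0$. Proposition 3.2 gives (i).

Dividing the multipliers, penalties and tolerances of a run for $\lambda f$ by $\lambda$ gives a run for $f$ with the same $S^k$ and $R^k$. By Lemma 2.2, this run satisfies (2.3) for $g$, with steps $\sigma_k/(\lambda\Lambda^{1+d/2})$ and errors $n\Lambda^{1+d/2}\tau_k/\lambda$. Choose $\lambda$ so that $\sigma_{\min}/(\lambda\Lambda^{1+d/2})\ge\bar\sigma$. For small $\omega$, Lemma 5.2 then gives the first bound in (5.1).

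Now let $h$ and $\delta$ refer to $\lambda f$. By (5.6) and the subgradient inequality at the projection of $W^k$ onto $\mathcal Z$, there is $c'>0$ with
$$c'\delta_k^d\le h(W^k)\le\|R^k\|\,\delta_k+n\omega T_k^{-2},\qquad k\ge1.$$
We have $\delta_k^d\ge c^dT_k^{-d/(d-2)}$, $d/(d-2)<2$ and $T_k\ge\sigma_{\min}$. After decreasing $\omega$, the last term is thus at most $c'\delta_k^d/2$. So $\|R^k\|\ge c'\delta_k^{d-1}/2$, which completes (ii). Part (iii) follows from (ii) and Proposition 2.3. ∎

*Remark* 5.3. No run in (ii) reaches a zero residue in finitely many steps. In (iii), every limit point of $S^k$ is optimal, so $S^k\to S^\star$, while $S^k\ne S^\star$ for all $k$. Since $\mathcal M$ has finitely many rank-one elements, $\operatorname{rank}S^k\ge2$ for all large $k$. So uniqueness of a rank-one solution cannot replace strict complementarity in the rank identification result of [19].

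*Remark* 5.4. In Lemma 4.3, $\mathcal Z$ lies in the half-space $\{W\mid\langle-\bar W,W-\bar W\rangle\le0\}$, so $\delta(\bar W+r\Delta)\ge\gamma r$. For small $r$, Lemma 4.2 therefore gives points $W_r$ with

$$\|W_r-\bar W\|\le2r,\qquad\delta(W_r)\ge3\gamma r/4,\qquad h(W_r)=O(r^d).\tag{5.7}$$

Hence the exponent $1/d$ in the error bound for $\delta$ is optimal. By Sturm's bound, the system defining $\mathcal G$ has singularity degree at least $q/4+1$.

The two-block ADMM of [18, Algorithm 3.1] uses the updates (2.1), but takes $S^{k+1}$ to minimize $\langle D+W^k,S\rangle+\frac{\sigma_k}2\|S-\mathcal A^*(y^k)\|^2$ over $\mathcal M$. Its iterates need not pass our eigenvalue test with the tolerances of Theorem 5.1. For this method we prove only a weaker statement, in which the starting point depends on the accuracy.

PROPOSITION 5.5. *Take $f$ from* (3.5) *with $\Lambda$ large, and fix a penalty $\sigma>0$. There is $c>0$ such that, for all small $r$, the two-block ADMM started at the optimal $y^\star$ and at $W^0=W_r$ satisfies $\delta_k\ge\gamma r/2$ for all $k\le c\,r^{2-d}$.*

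*Proof.* Put $M^k=\mathcal A^*(y^k)$. The optimality of $S^{k+1}$ and the definition of $h$ give
$$\langle D+W^{k+1}+\sigma(M^{k+1}-M^k),\,S^\star-S^{k+1}\rangle\ge0,\qquad\langle D+W_r,\,S^{k+1}-S^\star\rangle\ge-h(W_r).$$
Add these inequalities and substitute $S^{k+1}=M^{k+1}+(W^{k+1}-W^k)/\sigma$. Since $\ker\mathcal A\perp\operatorname{range}\mathcal A^*$, we obtain
$$\langle W^{k+1}-W_r,W^{k+1}-W^k\rangle+\sigma^2\langle M^{k+1}-S^\star,M^{k+1}-M^k\rangle\le\sigma h(W_r).$$
So $\|W^k-W_r\|^2+\sigma^2\|M^k-S^\star\|^2$ starts at zero and grows by at most $2\sigma h(W_r)$ per iteration. The claim follows from (5.7). ∎

## 6. Conclusions and future work.

Exactness of a BQP relaxation, together with a unique rank-one solution, does not make `ManiDSDP` converge linearly. Let $\beta_q$ be the supremum of all $\beta$ such that every exact run with a constant penalty, on every such relaxation in $q$ variables, has residue $O(k^{-1-\beta})$. For $q=8,12,16,\dots$, Proposition 2.3 and Theorem 5.1 give
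$$\frac1{2^{\,1+q(q+1)/2}-2}\le\beta_q\le\frac1{2^{\,1+q/4}-2}.$$
Any explanation of residue diving that covers exact runs must therefore use a further property of the instance, such as strict complementarity. Three questions remain open.

- The bounds place $\log(1/\beta_q)$ between the orders $q$ and $q^2$. Which order is correct?
- Does the two-block ADMM obey a bound like (5.1) along the single trajectory from its default starting point?
- Do similar instances exist at every fixed relaxation order above two?
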